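\documentclass{amsart}

\usepackage{amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\p}{\dot{\partial}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tbW}{\widetilde{\mathbf{W}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\operatorname{Err}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Sharp convergence rates for HJB PPDEs]{Sharp convergence rates for uniformly elliptic path-dependent Hamilton--Jacobi--Bellman PDEs}
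\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case effect of a coefficient perturbation of size \(\eta\) on viscosity solutions to uniformly elliptic path-dependent Hamilton--Jacobi--Bellman PDEs with Lipschitz coefficients. For bounded terminal functions with concave modulus of continuity \(\rho\), the error is at most of order \(\int_0^1 \rho(\eta^2/y^2)\,dy\), whatever the Lipschitz constant of the perturbed coefficients. The heat equation attains this order for every \(\rho\). For \(\alpha\)-H\"older terminal functions with \(\alpha \neq 1/2\), the order is \(\eta^{\min(2\alpha,1)}\), and every equation of the class with bounded coefficients attains it. The upper bound comes from a coupling that hides a drift at each scale in an enlarged filtration.
\end{abstract}

\maketitle

\section{Introduction}

Values of control problems with memory, and dynamic sublinear expectations, solve path-dependent partial differential equations (PPDEs) of Hamilton--Jacobi--Bellman type. A theory of Crandall--Lions viscosity solutions for such equations was developed in \cite{cosso2,CN,zhou}. Criens \cite[Theorem~2.5]{criens} proved that these solutions converge uniformly on compacts when the coefficients and terminal functions do. A feature of his theorem is that the Lipschitz constants of the data need not be bounded along the sequence. Its proof uses compactness and gives no rate.

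This paper asks how far the theorem can be made quantitative. Let \(\Omega := C([0,T];\bR^d)\) and consider
\begin{equation}\label{eq: PPDE}
\begin{cases}
\p v(t,\omega) + G(t,\omega,v) = 0, & (t,\omega) \in [0,T) \times \Omega,\\
v(T,\omega) = \psi(\omega), & \omega \in \Omega,
\end{cases}
\end{equation}
where
\[
G(t,\omega,\phi) := \sup_{f \in F} \Big\{ \langle \nabla\phi(t,\omega), b(f,t,\omega)\rangle + \tfrac12 \tr\big[\nabla^2\phi(t,\omega)\,\sigma\sigma^*(f,t,\omega)\big] \Big\}.
\]
Suppose that \((b,\sigma)\) is Lipschitz in the path, that \(\sigma\) is uniformly elliptic, and that \(\psi\) has a concave modulus of continuity \(\rho\) which is constant on \([1,\infty)\). Theorem~\ref{thm: upper} shows that moving \((b,\sigma)\) by at most \(\eta\) moves the solution by at most a constant times
\begin{equation}\label{eq: R}
R_\rho(\eta) := \int_0^1 \rho\Big(\frac{\eta^2}{y^2}\Big)\,dy = \frac{\eta}{2}\int_{\eta^2}^\infty \frac{\rho(x)}{x^{3/2}}\,dx.
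\end{equation}
The constant does not depend on the Lipschitz constant of the new coefficients, and the estimate can be localized to compact sets. For \(\rho_\alpha(x) := (x \wedge 1)^\alpha\) and \(\eta \to 0\),
\begin{equation}\label{eq: holder}
R_{\rho_\alpha}(\eta) \asymp
\begin{cases}
\eta^{2\alpha}, & 0 < \alpha < 1/2,\\
\eta\log(1/\eta), & \alpha = 1/2,\\
\eta, & 1/2 < \alpha \leq 1.
\end{cases}
\end{equation}
Theorem~\ref{thm: lower} gives the matching lower bounds. For every \(\rho\), the heat equation attains the order \(R_\rho\) with one fixed terminal function. For \(\rho_\alpha\) with \(\alpha \neq 1/2\), the order is attained by \emph{every} uniformly elliptic equation with bounded Lipschitz coefficients, with a terminal function that depends on \(\eta\).

These rates lie between two familiar ones. For the heat equation with a bounded terminal function of \(\omega(T)\) alone, a change of the constant volatility by \(\eta\) costs \(O(\eta)\). Without ellipticity, Gronwall's lemma gives \(O(\rho(\eta))\), as in the classical continuous dependence estimates \cite{JK}, and nothing better is true. On path space, ellipticity thus exactly doubles the H\"older exponent, until the rate becomes linear.

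The closest earlier method is the generalized coupling of Kulik and Scheutzow \cite{KS}, which builds on \cite{HMS}. Hamaguchi and Taguchi \cite{HT} use it to bound the L\'evy--Prokhorov error of Euler schemes. One adds a drift that keeps two solutions together and pays for it in total variation. In our situation, keeping the distance below \(\epsilon\) costs about \(\eta^2/\epsilon\). Optimizing \(\epsilon^\alpha + \eta^2/\epsilon\) leads to the exponent \(2\alpha/(1+\alpha)\), which is smaller than the one in \eqref{eq: holder} for all \(\alpha < 1\). For a linear equation one could split \(\psi\) into pieces and choose a different \(\epsilon\) for each. The solution of \eqref{eq: PPDE} is not additive in \(\psi\), so we need one coupling that is good at all scales.

Theorem~\ref{thm: coupling} provides it. Every controlled process \(Y\) for one of the two equations can be coupled with a controlled process \(X\) for the other such that
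\[
E\Big[h \wedge \sup_{s \leq T}|X_s - Y_s|\Big] \leq C\eta\sqrt{h} \qquad \text{for all } h \in (0,1].
\]
In particular, the median distance is \(O(\eta^2)\). For elliptic coefficients, this quantifies the hemicontinuity theorem \cite[Theorem~3.6]{criens}. The two processes cannot in general be controlled in the same filtration: the difference of two martingales with volatilities \(1\) and \(1+\eta\) has quadratic variation at least \(\eta^2 T\). We therefore split the corrective drift into dyadic scales and make each piece invisible in the original filtration, by applying a large opposite drift on a rare event. The resulting coupling is causal in the sense of \cite{ABZ}. A restarting argument removes the dependence on the second Lipschitz constant. The lower bounds use terminal functions built from realized variances.

Section~\ref{sec: results} contains the results for PPDEs. The coupling theorem is stated in Section~\ref{sec: coupling}, and the rest of Section~\ref{sec: proofs} contains the proofs. The appendix recalls the solution concept.

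\section{Upper and lower bounds for nonlinear path-dependent PDEs}\label{sec: results}

Fix \(d, r \in \mathbb{N}\), a horizon \(T > 0\) and a compact metrizable space \(F\). We write \(|\cdot|\) for the Euclidean and Frobenius norms, \(\|\omega\|_t := \sup_{s \leq t}|\omega(s)|\) and \(\|\omega\| := \|\omega\|_T\). Drift and volatility are combined into one coefficient
\[
c = (b,\sigma) \colon F \times [0,T] \times \Omega \to \bR^{d \times (1+r)}.
\]
The first condition is equivalent to what \cite[Condition~2.2]{criens} requires of the coefficients. The second will be imposed on the unperturbed equation only.

\begin{condition}\label{cond: adm}
\quad
\begin{enumerate}
\item[\textup{(i)}] The function \(c\) is continuous, and there is a constant \(L_c\) such that
\[
|c(f,t,\omega) - c(f,t,\omega')| \leq L_c\|\omega - \omega'\|_t \quad \text{for all } f, t, \omega, \omega'.
\]
\item[\textup{(ii)}] The sets \(\Theta(t,\omega) := \{(b,\sigma\sigma^*)(f,t,\omega) \colon f \in F\}\) are convex.
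\end{enumerate}
\end{condition}

\begin{condition}\label{cond: ell}
The constants \(L \geq 1\) and \(\kappa > 0\) are such that \(L_c \leq L\) and \(\sigma\sigma^* \geq \kappa^2 \operatorname{id}\) everywhere.
\end{condition}

A \emph{driving system} is a stochastic basis \((\Sigma, \mathcal{A}, (\mathcal{A}_s)_{s \leq T}, Q)\), satisfying the usual conditions, with an \(r\)-dimensional Brownian motion \(W\). We put \(\bW_s := (s, W_s)\). A \emph{control} is an \(F\)-valued predictable process. A \emph{\(c\)-controlled process from \((t,\omega)\)} is the solution of
\[
X = \omega \text{ on } [0,t], \qquad dX_s = c(f_s,s,X)\,d\bW_s \text{ on } (t,T],
\]
for some driving system and some control \(f\). Let \(\cC_c(t,\omega)\) be the set of laws of these processes. For bounded continuous \(\psi\), set
\begin{equation}\label{eq: value}
v[c,\psi](t,\omega) := \sup_{P \in \cC_c(t,\omega)} E^P[\psi].
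\end{equation}

Under Condition~\ref{cond: adm}, the following facts are known. The set \(\cC_c(t,\omega)\) consists of the laws that follow \(\omega\) until time \(t\) and are afterwards semimartingale laws with differential characteristics in \(\Theta\) \cite[Lemmas~8.1 and~8.2]{CN}. The function \(v[c,\psi]\) is a continuous viscosity solution to \eqref{eq: PPDE} \cite[Theorems~4.3, 4.4 and~4.7]{CN}. If \(\psi\) is also Lipschitz, it is the only bounded \(\mathsf{d}\)-Lipschitz one; see \cite[Theorem~6.2]{zhou} and \cite[Theorems~2.3 and~3.4]{criens}. For uniformly continuous \(\psi\), formula \eqref{eq: value} shows that \(v[c,\psi]\) is the uniform limit of these unique solutions along any uniform approximation of \(\psi\) by Lipschitz functions. Our proofs use only \eqref{eq: value}.

A \emph{modulus} is a continuous, concave, nondecreasing function \(\rho \colon \bR_+ \to \bR_+\) with \(\rho(0) = 0\) that is constant on \([1,\infty)\). We set
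\[
\Psi_\rho := \big\{\psi \colon \Omega \to \bR \ \colon\ |\psi(\omega) - \psi(\omega')| \leq \rho(\|\omega - \omega'\|) \text{ for all } \omega, \omega'\big\}.
\]
Each bounded uniformly continuous function belongs to one of these classes.

\begin{theorem}\label{thm: upper}
Let \(c\) satisfy Conditions~\ref{cond: adm} and~\ref{cond: ell}. There is a constant \(C = C(L,\kappa,T)\) with the following property. Let \(c'\) satisfy Condition~\ref{cond: adm}, let \(\eta > 0\), and let \(K \subset \Omega\) be a Borel set such that \(|c' - c| \leq \eta\) on \(F \times [0,T] \times K\). Then, for every modulus \(\rho\), every \(\psi \in \Psi_\rho\) and all \((t,\omega)\),
\[
\big|v[c',\psi](t,\omega) - v[c,\psi](t,\omega)\big| \leq C R_\rho(\eta) + \rho(1)\sup_{P \in \cC_{c'}(t,\omega)} P(\Omega \setminus K).
\]
\end{theorem}

For the lower bounds it is enough to scale the volatility. Put \(c^\eta := (b, (1+\eta)\sigma)\). This coefficient inherits Condition~\ref{cond: adm} from \(c\).

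\begin{theorem}\label{thm: lower}
\quad
\begin{enumerate}
\item[\textup{(a)}] Let \(d = r = 1\) and \(c = (0,1)\). There is a constant \(\gamma = \gamma(T) > 0\) such that, for every modulus \(\rho\), some \(\psi \in \Psi_\rho\) satisfies
\[
v[c^\eta,\psi](0,0) - v[c,\psi](0,0) \geq \gamma R_\rho(\eta) \quad \text{for all } \eta \in (0,1].
\]
\item[\textup{(b)}] Let \(c\) satisfy Conditions~\ref{cond: adm} and~\ref{cond: ell}, and let \(|c| \leq L\). There is a constant \(\gamma = \gamma(L,\kappa,T) > 0\) such that, for every modulus \(\rho\) and every \(\eta \in (0,1]\), some Lipschitz function \(\psi \in \Psi_\rho\) satisfies
\[
v[c^\eta,\psi](0,0) - v[c,\psi](0,0) \geq \gamma\,\eta\max_{\eta^2 \leq h \leq 1}\frac{\rho(h)}{\sqrt{h}}.
\]
\end{enumerate}
\end{theorem}

Let \(\Err(c,\rho,\eta)\) be the supremum of \(\|v[c',\psi] - v[c,\psi]\|_\infty\) over all Lipschitz \(\psi \in \Psi_\rho\) and all \(c'\) that satisfy Condition~\ref{cond: adm} and \(|c' - c| \leq \eta\). This quantity involves only the uniquely solvable equations considered in \cite{criens}.

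\begin{corollary}\label{cor: exact}
The following hold as \(\eta \to 0\).
\begin{enumerate}
\item[\textup{(a)}] For the heat equation \(c = (0,1)\) and every modulus \(\rho\), we have \(\Err(c,\rho,\eta) \asymp R_\rho(\eta)\). In particular,
\[
\Err(c,\rho,\eta) = O(\eta) \quad \Longleftrightarrow \quad \int_0^1 \rho(x)\,x^{-3/2}\,dx < \infty.
\]
\item[\textup{(b)}] For every bounded \(c\) satisfying Conditions~\ref{cond: adm} and~\ref{cond: ell}, and every \(\alpha \in (0,1] \setminus \{1/2\}\), we have \(\Err(c,\rho_\alpha,\eta) \asymp \eta^{\min(2\alpha,1)}\).
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm: upper} with \(K = \Omega\). For (a), approximate the function from Theorem~\ref{thm: lower}~(a) uniformly by the Lipschitz functions \(\inf_{\omega'}\{\psi(\cdot + \omega') + n\|\omega'\|\} \in \Psi_\rho\). For (b), enlarge \(L\) until \(|c| \leq L\), and use Theorem~\ref{thm: lower}~(b) with \(\eta/L\) in place of \(\eta\).
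\end{proof}

\begin{remark}
(i) For uniformly elliptic limits, Theorem~\ref{thm: upper} implies \cite[Theorem~2.5]{criens}. Under the uniform linear growth assumed there, the sets \(\cC_{c^n}(t,\omega)\) are tight, uniformly in \(n\) and in \((t,\omega)\) from a compact set. A large compact \(K\) therefore makes the last term small. Replacing \(\psi\) by \(\psi^n\) adds at most \(\sup_K|\psi^n - \psi| + \|\psi^n - \psi\|_\infty\sup_P P(\Omega \setminus K)\).

(ii) Ellipticity cannot be dropped. For \(c = (0,0)\), \(c' = (0,\eta)\) and \(\psi(\omega) = \rho(|\omega(T)|)\), the difference at \((0,0)\) is at least \(\rho(\eta)\,Q(|W_T| \geq 1)\).

(iii) By \eqref{eq: R}, the bound in Theorem~\ref{thm: lower}~(b) is always at least \(\gamma R_\rho(\eta)/(1 + \log(1/\eta))\). We do not know whether every single equation attains \(R_\rho\) for borderline moduli such as \(\rho_{1/2}\).
\end{remark}

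In the following example, the coefficients converge uniformly on compacts, but in general not on bounded sets.

\begin{example}
Let \(c\) be bounded and satisfy Conditions~\ref{cond: adm} and~\ref{cond: ell}, as do the random \(G\)-expectations in \cite[Example~2.6]{criens}. Introduce a small delay by
\[
c^n(f,t,\omega) := c\big(f,t,\omega((\cdot - 1/n)^+)\big), \qquad n \geq 2.
\]
Let \(K_n\) be the set of paths that oscillate by at most \(M\sqrt{\log(n)/n}\) on each interval of length \(1/n\). For large \(M\), the exponential martingale inequality and a union bound give \(P(\Omega \setminus K_n) \leq 1/n\) for all \(P \in \cC_{c^n}(0,\omega)\). Hence, for \(\alpha < 1/2\) and \(\psi \in \Psi_{\rho_\alpha}\),
\[
\big|v[c^n,\psi](0,\omega) - v[c,\psi](0,\omega)\big| = O\big((\log(n)/n)^{\alpha}\big).
\]
Gronwall's lemma gives the exponent \(\alpha/2\).
\end{example}

\section{Couplings of controlled processes and the proofs}\label{sec: proofs}

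Throughout, \(C\) denotes a constant that depends only on \(L\), \(\kappa\) and \(T\). Its value may change between occurrences.

\subsection{Extensions and the coupling theorem}\label{sec: coupling}

Consider the following operation on a stochastic basis. Take its product with \((0,1)\) under Lebesgue measure, where the new coordinate is known at time zero, and augment the filtration. Then pass to an equivalent probability measure with the same first marginal. An \emph{extension} is the result of finitely many such operations.

Random variables keep their laws under an extension. Adaptedness, predictability, stopping times and stochastic integrals are preserved as well. The process \(W\) stays a semimartingale, but it may acquire a drift. We keep the symbols \(Q\) and \(E\) on extensions.

For continuous processes on the same space, define
\[
\Delta(X,Y) := \sup_{0 < h \leq 1} h^{-1/2}\,E\big[h \wedge \|X - Y\|\big].
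\]
This quantity satisfies the triangle inequality, and \(\Delta(X,Y) \leq Q(X \neq Y)\).

\begin{theorem}\label{thm: coupling}
Let \(c\) and \(c'\) satisfy Condition~\ref{cond: adm}~\textup{(i)}, let \(c\) satisfy Condition~\ref{cond: ell}, and let \(|c' - c| \leq \eta\) everywhere, with \(\eta > 0\). Fix \((t,\omega) \in [0,T] \times \Omega\).
\begin{enumerate}
\item[\textup{(a)}] For every \(c'\)-controlled process \(Y\) from \((t,\omega)\), some extension carries a \(c\)-controlled process \(X\) from \((t,\omega)\) with \(\Delta(X,Y) \leq C\eta\).
\item[\textup{(b)}] For every \(c\)-controlled process \(Y\) from \((t,\omega)\), some extension carries a \(c'\)-controlled process \(X\) from \((t,\omega)\) with \(\Delta(X,Y) \leq C\eta\).
\end{enumerate}
\end{theorem}

Part (b) does not follow from (a) by symmetry, because \(C\) is independent of \(L_{c'}\).

\subsection{Proof of Theorem \ref{thm: upper}}

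Let \(\mu\) be the measure on \((0,1]\) for which \(\mu((x,1])\) is the right derivative of \(\rho\) at \(x\). Then
\begin{equation}\label{eq: mixture}
\rho(x) = \int (x \wedge h)\,\mu(dh).
\end{equation}
The integral \(\int_0^1 ((\eta^2/y^2) \wedge h)\,dy\) equals \(h\) if \(h \leq \eta^2\), and \(2\eta\sqrt{h} - \eta^2\) otherwise. Therefore
\begin{equation}\label{eq: R mixture}
\tfrac12 R_\rho(\eta) \leq \int \big(h \wedge \eta\sqrt{h}\big)\,\mu(dh) \leq R_\rho(\eta).
\end{equation}

Let \(\Pi\) be the projection of \(\bR^{d \times (1+r)}\) onto the closed ball of radius \(\eta\) around zero, and put \(c'' := c + \Pi(c' - c)\). This coefficient satisfies Condition~\ref{cond: adm}~(i) and \(|c'' - c| \leq \eta\). We define \(v[c'',\psi]\) by \eqref{eq: value}. For the couplings that Theorem~\ref{thm: coupling} provides for \(c\) and \(c''\),
\[
E|\psi(X) - \psi(Y)| \leq \int E\big[h \wedge \|X - Y\|\big]\,\mu(dh) \leq \int \big(h \wedge C\eta\sqrt{h}\big)\,\mu(dh) \leq CR_\rho(\eta).
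\]
Taking the supremum over \(Y\) in both parts of that theorem gives
\[
|v[c'',\psi](t,\omega) - v[c,\psi](t,\omega)| \leq CR_\rho(\eta).
\]

Now let \(X'\) and \(X''\) be the \(c'\)- and \(c''\)-controlled processes from \((t,\omega)\) for the same driving system and control. By pathwise uniqueness, they agree up to the stopping time \(\inf\{s \geq t \colon \max_f|c' - c|(f,s,X') > \eta\}\). Thus \(X' = X''\) on \(\{X' \in K\}\). Since \(\psi\) oscillates by at most \(\rho(1)\),
\[
|v[c',\psi](t,\omega) - v[c'',\psi](t,\omega)| \leq \rho(1)\sup_{P \in \cC_{c'}(t,\omega)}P(\Omega \setminus K).
\]
Adding the two estimates proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm: coupling}}

By a \emph{random coefficient} we mean a family of \(\bR^{d \times (1+r)}\)-valued predictable processes \(\Phi(\cdot,\omega)\), \(\omega \in \Omega\), with bounded paths, such that \(\Phi(s,\cdot)\) is Lipschitz for \(\|\cdot\|_s\) with a deterministic constant. Its last \(r\) columns are denoted by \(\Phi^\sigma\). Stochastic differential equations with such coefficients have pathwise unique solutions on the given basis \cite[Theorem~14.30]{jacod}.

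The main work is in the next proposition, which we prove at the end of this subsection.

\begin{proposition}\label{prop: key}
There is a constant \(\eta_0 = \eta_0(L,\kappa,T) \in (0, 1 \wedge (\kappa/2)]\) such that the following holds for \(0 < \eta \leq \eta_0\) and \(\eta \leq q \leq 1\). On a driving system, let \(\tau \leq T\) be a stopping time with \(Q(\tau < T) \leq q\). Let \(Y\) be a continuous adapted process with \(dY_s = y_s\,d\bW_s\) on \((\tau,T]\), where \(y\) is predictable. Let \(\Phi\) be a random coefficient with
\[
|\Phi(s,\omega) - y_s| \leq (1+L)\eta, \qquad \Phi^\sigma(\Phi^\sigma)^*(s,\omega) \geq \tfrac14\kappa^2\operatorname{id}
\]
whenever \(s > \tau\) and \(\|\omega - Y\|_s \leq \eta\). Then some extension carries a Brownian motion \(\tW\), continuous adapted processes \(A\) and \(Z\), and a stopping time \(\tau' \in [\tau,T]\) such that:
\begin{enumerate}
\item[\textup{(i)}] \(\tW = W\) and \(A = Z = Y\) on \([0,\tau]\), and \(dZ_s = \Phi(s,A)\,d\tbW_s\) on \((\tau,T]\);
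\item[\textup{(ii)}] \(Z = A\) on \([0,\tau']\), and \(Q(\tau' < T) \leq q/2\);
\item[\textup{(iii)}] \(\Delta(Y,A) + \Delta(A,Z) \leq Cq^{1/4}\eta\).
\end{enumerate}
\end{proposition}

Since \(\Delta \leq 1\), it suffices to prove Theorem~\ref{thm: coupling} for \(\eta \leq \eta_0\). In this case, the volatility \(\sigma'\) of \(c'\) satisfies \(\sigma'(\sigma')^* \geq \frac14\kappa^2\operatorname{id}\). We first show how to pass to the dynamics of \(c\) after a stopping time.

\begin{lemma}\label{lem: return}
Let \(c, c'\) be as in Theorem~\ref{thm: coupling}, let \(\eta, q, \tau\) be as in Proposition~\ref{prop: key}, and let \(f\) be a control. Let \(A\) and \(Z\) be continuous adapted processes with \(A_0 = Z_0\) and \(dZ_s = c'(f_s,s,A)\,d\bW_s\) on \((\tau,T]\). Then some extension carries a Brownian motion \(\tW\) and a continuous adapted process \(X\) such that \(\tW = W\) and \(X = Z\) on \([0,\tau]\),
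\[
dX_s = c(f_s,s,X)\,d\tbW_s \text{ on } (\tau,T], \qquad \Delta(X,Z) \leq C\big(q^{1/4}\eta + \Delta(Z,A)\big).
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop: key} to the process \(Z\) and to \(\Phi(s,\omega) := c(f_s,s,A)\), which does not depend on \(\omega\). We obtain \(\tW\) and a process \(Z'\) that agrees with \(Z\) on \([0,\tau]\), with
\[
dZ'_s = c(f_s,s,A)\,d\tbW_s \text{ on } (\tau,T], \qquad \Delta(Z',Z) \leq Cq^{1/4}\eta.
\]
Let \(X\) solve the equation in the statement. By the triangle inequality, it remains to prove \(\Delta(X,Z') \leq C\Delta(Z',A)\).

We argue as for Lenglart's inequality \cite{lenglart}. For \(x > 0\), let \(\xi := T \wedge \inf\{s \colon |Z'_s - A_s| \geq x\}\). The integrands of \(X\) and \(Z'\) differ by at most \(L\|X - Z'\|_s + L\|Z' - A\|_s\). Doob's inequality and Gronwall's lemma give
\[
E\|X - Z'\|_\xi^2 \leq CE\|Z' - A\|_\xi^2 = CE\big[x^2 \wedge \|Z' - A\|^2\big].
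\]
As \(Q(\xi < T) \leq Q(\|Z' - A\| \geq x)\), it follows that
\[
E\big[1 \wedge x^{-2}\|X - Z'\|^2\big] \leq CE\big[1 \wedge x^{-2}\|Z' - A\|^2\big].
\]
Integrate over \(x \in (0,h)\) and use \(h \wedge z \leq \int_0^h (1 \wedge x^{-2}z^2)\,dx \leq 2(h \wedge z)\) for \(z \geq 0\).
\end{proof}

Part (a) of Theorem~\ref{thm: coupling} is Lemma~\ref{lem: return} with \(\tau = t\), \(q = 1\) and \(A = Z = Y\).

For part (b), let \(f\) be the control of \(Y\). On successive extensions, each with its own Brownian motion, we construct processes \(Y^k\) and stopping times \(\tau_k \in [t,T]\) with \(Q(\tau_k < T) \leq 2^{-k}\). The process \(Y^k\) equals \(\omega\) on \([0,t]\), solves the \(c'\)-equation on \((t,\tau_k]\), and solves the \(c\)-equation on \((\tau_k,T]\), always with control \(f\). We start from \(Y^0 := Y\) and \(\tau_0 := t\).

Suppose that \(Y^k\) has been constructed and that \(q := 2^{-k} \geq \eta\). Proposition~\ref{prop: key} applies to \(Y^k\), \(\tau_k\) and \(\Phi(s,\cdot) := c'(f_s,s,\cdot)\), because
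\[
|c'(f_s,s,\omega') - c(f_s,s,Y^k)| \leq \eta + L\|\omega' - Y^k\|_s.
\]
It yields \(A\), \(Z\) and \(\tau_{k+1} := \tau'\). By (i) and (ii), the process \(Z\) solves the \(c'\)-equation on \((t,\tau_{k+1}]\) for the new Brownian motion. Now apply Lemma~\ref{lem: return} to \(A\), \(Z\) and \(\tau_{k+1}\), with the same \(q\), and call the resulting process \(Y^{k+1}\). It has the required properties, and
\[
\Delta(Y^{k+1},Y^k) \leq C2^{-k/4}\eta.
\]

Stop at the first \(k\) with \(2^{-k} < \eta\). Let \(X\) be the \(c'\)-controlled process from \((t,\omega)\) for the control \(f\) and the last Brownian motion. By pathwise uniqueness, \(X = Y^k\) on \(\{\tau_k = T\}\). Hence
\[
\Delta(X,Y) \leq \eta + C\eta\sum_{j \geq 0}2^{-j/4},
\]
which proves Theorem~\ref{thm: coupling}. \qed

\medskip

We turn to Proposition~\ref{prop: key}. The first of two lemmas bounds the energy needed to confine a small noise to a ball. It is a version of the control step in \cite{KS}. For Brownian motion, confinement by a singular drift is studied in \cite{LS}.

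\begin{lemma}\label{lem: track}
Let \(0 < \epsilon \leq \delta\), and let \(\tau \leq T\) be a stopping time with \(Q(\tau < T) \leq q\). Let \(g\) be a random coefficient that vanishes for \(s \leq \tau\) and satisfies \(|g(s,\omega)| \leq \delta\) whenever \(\|\omega\|_s \leq \epsilon\). Then there are continuous adapted processes \(e\) and \(u\), both zero on \([0,\tau]\), such that
\[
de_s = g(s,e)\,d\bW_s + u_s\,ds, \qquad \|e\| \leq \epsilon, \qquad E\int_0^T|u_s|^2\,ds \leq \frac{100\,Tq\,\delta^4}{\epsilon^2}.
\]
\end{lemma}

\begin{proof}
For \(|x| < 1\), put \(w := 1 - |x|^2\) and \(V(x) := w^{-1} - 1\). Then \(\nabla V = 2xw^{-2}\), and the operator norm of \(\nabla^2V\) is \(2w^{-2} + 8|x|^2w^{-3}\). This norm is at most \(10\) for \(|x| \leq 1/2\), and at most \(4|\nabla V|^2\) for \(|x| \geq 1/2\).

Consider the equation for \(e\) with \(e_0 = 0\) and \(u_s := -4\delta^2\epsilon^{-1}\nabla V(e_s/\epsilon)\). Since \(\nabla V\) is Lipschitz on \(\{V \leq n\}\), it has a unique solution up to the time \(T_n\) at which \(V(e/\epsilon)\) reaches \(n\). This solution vanishes on \([0,\tau]\). After \(\tau\), the drift of \(V(e/\epsilon)\) is at most
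\[
\frac{\delta}{\epsilon}|\nabla V| - \frac{4\delta^2}{\epsilon^2}|\nabla V|^2 + \frac{\delta^2}{\epsilon^2}\big(5 + 2|\nabla V|^2\big) \leq \frac{\delta^2}{\epsilon^2}\big(6 - |\nabla V|^2\big),
\]
where we used \(\epsilon \leq \delta\). Therefore
\[
\frac{\epsilon^2}{\delta^2}\,E\big[V(e_{T \wedge T_n}/\epsilon)\big] + E\int_0^{T \wedge T_n}|\nabla V(e_s/\epsilon)|^2\,ds \leq 6Tq.
\]
The first term shows that \(Q(T_n \leq T) \to 0\), so the solution exists on \([0,T]\) and stays in the ball. The second term gives the bound for \(u\).
\end{proof}

The second lemma adds a drift to a Brownian motion without changing the law of any existing random variable. The price is an opposite drift after a random time that rarely occurs. Its cumulative effect is small when the drift oscillates. We build this time from a multiplicative decomposition, in the manner of Jeanblanc and Song \cite{JS}. Its conditional survival probability has the form studied by Nikeghbali and Yor \cite{NY}.

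\begin{lemma}\label{lem: hide}
Let \(\theta \in (0,1)\), and let \(\beta\) be an \(\bR^r\)-valued predictable process on a driving system with \(E\int_0^T|\beta_s|^2\,ds \leq \theta^2\). Some extension carries a stopping time \(\zeta\), with values in \([0,T] \cup \{\infty\}\), and a bounded predictable process \(H\) such that:
\begin{enumerate}
\item[\textup{(i)}] \(\tW := W + \int_0^\cdot H_s\beta_s\,ds\) is a Brownian motion;
\item[\textup{(ii)}] \(H_s = 1\) for \(s \leq \zeta\), and \(Q(\zeta \leq T) \leq 3\theta\);
\item[\textup{(iii)}] for every \(\epsilon > 0\) and every \(\bR^d\)-valued, adapted, absolutely continuous process \(z\) with \(\|z\| \leq \epsilon\),
\[
E\,\Big\|\int_0^\cdot (1 - H_s)\,dz_s\Big\| \leq 15\epsilon.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Step 1: The new measure.} Let \(M := -\int_0^\cdot\langle\beta_s,dW_s\rangle\), let \(U := \mathcal{E}(M)\) be its stochastic exponential, and put
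\[
U^*_s := \max_{s' \leq s}U_{s'}, \qquad k := \frac{1-\theta}{U^*}, \qquad \pi := kU, \qquad m := 1 - \pi.
\]
Then \(\theta \leq m \leq 1\) and \(m_0 = \theta\). As \(U^*\) increases only on \(\{U = U^*\}\),
\begin{equation}\label{eq: m}
dm = -\pi\,dM + d\Gamma, \qquad \Gamma := -\int_0^\cdot U\,dk = (1-\theta)\log U^*.
\end{equation}
With \(\Lambda := \mathcal{E}(-\int_0^\cdot(\pi/m)\,dM)\), variation of constants gives
\begin{equation}\label{eq: voc}
m_T = \Lambda_T\Big(\theta - \int_0^T\frac{U_s}{\Lambda_s}\,dk_s\Big).
\end{equation}

Take the product with \((0,1)\) and denote the new coordinate by \(x\). Define
\[
\zeta := \inf\{s \in [0,T] \colon k_s \leq x\}, \qquad H_s := \1_{\{s \leq \zeta\}} - \frac{\pi_s}{m_s}\1_{\{s > \zeta\}}.
\]
Under the product measure, \(D := \mathcal{E}(\int_0^\cdot H\,dM)\) is a strictly positive local martingale, and
\[
D_T = U_{T \wedge \zeta}\,\Lambda_T/\Lambda_{T \wedge \zeta}.
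\]
Fix a point of the original space. Under \(dx\), the time \(\zeta\) has mass \(\theta\) at zero, law \(-dk\) on \((0,T]\), and mass \(k_T\) at infinity. By \eqref{eq: voc},
\begin{equation}\label{eq: masses}
\int_0^1 D_T\1_{\{\zeta = \infty\}}\,dx = \pi_T, \qquad \int_0^1 D_T\1_{\{\zeta \leq T\}}\,dx = m_T.
\end{equation}
These two quantities add up to one. Thus \(D_T\) is the density of an equivalent probability measure with the original first marginal. This defines the extension, and Girsanov's theorem gives (i).

{\em Step 2: The probability of \(\{\zeta \leq T\}\).} Call it \(p\). By \eqref{eq: masses}, \eqref{eq: m} and Doob's inequality on the original basis,
\[
p = E[m_T] = \theta + E[\Gamma_T] \leq \theta + E\Big[\sup_{s \leq T}M_s\Big] \leq 3\theta.
\]

{\em Step 3: The effect of the opposite drift.} Put \(g := 1/m\), so that \(1 \leq g \leq 1/\theta\) and \(1 - H_s = g_s\1_{\{s > \zeta\}}\). On the extension, \(\widetilde{M} := M - \int_0^\cdot H\,d\langle M\rangle\) is a local martingale. On \((\zeta,T]\), It\^o's formula gives
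\[
dg = \frac{\pi}{m^2}\,dM + \frac{\pi^2}{m^3}\,d\langle M\rangle - \frac{d\Gamma}{m^2} = \frac{\pi}{m^2}\,d\widetilde{M} - \frac{d\Gamma}{m^2} =: dI - dB.
\]
Here \(I\) is a local martingale, \(B\) is increasing, and both vanish up to time \(\zeta\). After localization, the bounds on \(g\) imply \(E[B_T] \leq p/\theta\). Moreover, on \((\zeta,T]\),
\[
d(\theta^{-1} - g)^2 = -2(\theta^{-1} - g)\,dI + 2(\theta^{-1} - g)\,dB + d\langle I\rangle.
\]
The middle term is nonnegative, so localization also gives \(E\langle I\rangle_T \leq p/\theta^2\). For \(s \geq \zeta\), integration by parts yields
\[
\int_0^s(1-H)\,dz = g_sz_s - g_\zeta z_\zeta - \int_0^s z\,dI + \int_0^s z\,dB.
\]
All integrals vanish on \(\{\zeta = \infty\}\). By the inequalities of Cauchy--Schwarz and Doob, the expected supremum is therefore at most
\[
\frac{2\epsilon p}{\theta} + 2\sqrt{p}\,\Big(\frac{\epsilon^2p}{\theta^2}\Big)^{1/2} + \frac{\epsilon p}{\theta} = \frac{5\epsilon p}{\theta} \leq 15\epsilon. \qedhere
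\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: key}]
Set
\[
\delta := (1+L)\eta, \qquad a := \frac{30\sqrt{Tq}\,\delta^2}{\kappa}, \qquad \epsilon_j := 2^j\,\frac{12a}{q}, \qquad \theta_j := \frac{a}{\epsilon_j} = \frac{2^{-j}q}{12}.
\]
Since \(q \geq \eta\), we have \(\epsilon_0 \leq C\eta^{3/2}\). We choose \(\eta_0\) so small that this implies \(\epsilon_0 \leq \eta\). Let \(J\) be the largest integer with \(\epsilon_J \leq \eta\).

{\em Step 1: A corrective drift and its dyadic pieces.} Apply Lemma~\ref{lem: track} with radius \(\epsilon_0\) to
\[
g(s,\omega) := \big(\Phi(s,Y+\omega) - y_s\big)\1_{\{s > \tau\}}.
\]
Call the resulting processes \(e^0\) and \(u^0\), and put \(A := Y + e^0\). Then
\begin{equation}\label{eq: A}
dA_s = \Phi(s,A)\,d\bW_s + u^0_s\,ds \quad \text{on } (\tau,T].
\end{equation}
The process \(s \mapsto g(s,e^0)\) is bounded by \(\delta\). Regard it as a random coefficient that does not depend on the path, and apply Lemma~\ref{lem: track} with the radii \(\epsilon_1,\dots,\epsilon_J\). This gives \(e^j\) and \(u^j\) with \(de^j_s = g(s,e^0)\,d\bW_s + u^j_s\,ds\). With \(u^{J+1} := 0\), define
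\[
z^j := \int_0^\cdot(u^j_s - u^{j+1}_s)\,ds, \qquad 0 \leq j \leq J.
\]
Then \(\sum_j z^j = \int_0^\cdot u^0_s\,ds\). For \(j < J\), we have \(z^j = e^j - e^{j+1}\), and hence \(\|z^j\| \leq 3\epsilon_j\).

For \(s > \tau\), the matrix \(S_s := \Phi^\sigma(s,A)\) has the right inverse \(S_s^*(S_sS_s^*)^{-1}\), whose operator norm is at most \(2/\kappa\). Put
\[
\beta^j_s := S_s^*(S_sS_s^*)^{-1}(u^j_s - u^{j+1}_s) \text{ for } s > \tau, \qquad \beta^j_s := 0 \text{ for } s \leq \tau.
\]
By Lemma~\ref{lem: track},
\[
\Big(E\int_0^T|\beta^j_s|^2\,ds\Big)^{1/2} \leq \frac{2}{\kappa}\cdot 10\sqrt{Tq}\,\delta^2\Big(\frac{1}{\epsilon_j} + \frac{1}{2\epsilon_j}\Big) = \theta_j.
\]

{\em Step 2: Hiding the pieces.} Apply Lemma~\ref{lem: hide} to \((\beta^0,\theta_0),\dots,(\beta^J,\theta_J)\) in turn, each time with the Brownian motion produced by the previous application. This is possible because extensions preserve predictability and laws. We obtain \(\zeta^j\), \(H^j\) and the final Brownian motion
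\[
\tW = W + \sum_{j=0}^J\int_0^\cdot H^j_s\beta^j_s\,ds,
\]
which agrees with \(W\) on \([0,\tau]\). Define \(Z\) by (i). Comparing with \eqref{eq: A}, we get
\begin{equation}\label{eq: A minus Z}
A - Z = \sum_{j=0}^J N^j, \qquad N^j := \int_0^\cdot(1 - H^j_s)\,dz^j_s.
\end{equation}
Thus \(Z = A\) up to \(\tau' := T \wedge (\tau \vee \min_j\zeta^j)\), and \(Q(\tau' < T) \leq 3\sum_j\theta_j \leq q/2\). This proves (i) and (ii).

{\em Step 3: The distance.} Let \(h \in (0,1]\). The process \(N^j\) vanishes outside an event of probability at most \(3\theta_j\). For \(j < J\), it also satisfies \(E\|N^j\| \leq 45\epsilon_j\). Hence \eqref{eq: A minus Z} gives
\[
E\big[h \wedge \|A - Z\|\big] \leq 45\sum_{j < J}\min\Big(\frac{ah}{\epsilon_j},\epsilon_j\Big) + \frac{3ah}{\epsilon_J} \leq 180\sqrt{ah} + \frac{6ah}{\eta}.
\]
Here we split the sum at \(\epsilon_j = \sqrt{ah}\) into two geometric series and used \(\epsilon_J > \eta/2\). Finally, \(\|A - Y\| \leq \epsilon_0\1_{\{\tau < T\}}\), so that
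\[
E\big[h \wedge \|A - Y\|\big] \leq q\sqrt{h\epsilon_0} \leq \sqrt{12ah}.
\]
Since \(a \leq C\sqrt{q}\,\eta^2\), both bounds are at most \(Cq^{1/4}\eta\sqrt{h}\). This proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm: lower}}

For \(S \in (0,T]\) and \(N \in \mathbb{N}\), consider the square root of the realized variance,
\[
q_N(\omega) := \Big(\sum_{i=1}^N\big|\omega(iS/N) - \omega((i-1)S/N)\big|^2\Big)^{1/2}.
\]
It is a seminorm on \(\Omega\), and \(q_N \leq 2\sqrt{N}\,\|\cdot\|\).

\begin{proof}[Proof of part \textup{(a)}]
Take \(S = T\), \(g(x) := (x \wedge 1)^+\) and \(\gamma_0 := 1 \wedge (\sqrt{T}/4)\). For \(h \in (0,1]\), let \(N := \lceil 1/h\rceil \leq 2/h\) and
\[
\psi_h := \gamma_0\,h\,g\big(\sqrt{N/T}\,q_N - \sqrt{N}\big).
\]
This function is \(1\)-Lipschitz and has values in \([0,h]\). By \eqref{eq: mixture}, the function \(\psi := \int\psi_h\,\mu(dh)\) belongs to \(\Psi_\rho\).

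The variable \(\chi_N := \sqrt{N/T}\,q_N(W)\) is the length of a standard Gaussian vector in \(\bR^N\). By the central limit theorem, \(\chi_N - \sqrt{N}\) converges in law to a centered normal variable with variance \(1/2\). As each \(\chi_N\) has a positive density on \((0,\infty)\),
\[
p := \inf_{N \geq 1}Q\big(0 \leq \chi_N - \sqrt{N} \leq 1/2\big) > 0.
\]
Replacing \(W\) by \((1+\eta)W\) raises the argument of \(g\) by \(\eta\chi_N\). This never lowers \(g\), and on the event just displayed it raises \(g\) by at least \(\frac12 \wedge \eta\sqrt{N}\). Therefore
\[
E\big[\psi_h((1+\eta)W) - \psi_h(W)\big] \geq \tfrac12\gamma_0p\,\big(h \wedge \eta\sqrt{h}\big).
\]
Integration against \(\mu\) and \eqref{eq: R mixture} give the claim with \(\gamma = \gamma_0p/4\).
\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
The volatility now depends on the control, so we compare \(q_N\) with the largest volatility available along the path. Let \(S \leq 1 \wedge T\) be a constant to be fixed in Step~2. Put
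\[
a(\omega) := \Big(\int_0^S\max_{f \in F}|\sigma(f,s,\omega)|^2\,ds\Big)^{1/2}, \qquad \Xi := q_N - a.
\]
Then \(a \geq \kappa\sqrt{S}\) and \(|a(\omega) - a(\omega')| \leq L\sqrt{S}\,\|\omega - \omega'\|_S\). Let \(N_0 := \lceil(128L^2/\kappa^2)^2\rceil\). For \(N_0 \leq N \leq N_0/\eta^2\), define
\[
w := \kappa\sqrt{SN_0/N}, \qquad \varphi := (-1) \vee \big((\Xi/w) \wedge 1\big).
\]
All controlled processes below start from \((0,0)\).

{\em Step 1: Nearly optimal controls keep \(\Xi\) small.} Let \(X\) be \(c\)-controlled with control \(f\), and put
\[
V := \Big(\int_0^S|\sigma(f_s,s,X)|^2\,ds\Big)^{1/2} \in [\kappa\sqrt{S},a(X)].
\]
Let \(\underline{s}\) be the last grid point before \(s\). It\^o's formula gives
\[
q_N(X)^2 - V^2 = 2\int_0^S\langle X_s - X_{\underline{s}},dX_s\rangle.
\]
Since \(E|X_s - X_{\underline{s}}|^2 \leq 4L^2S/N\), the right-hand side has \(L^1\)-norm at most \(8L^2S/\sqrt{N}\). Dividing by \(q_N(X) + V \geq \kappa\sqrt{S}\), we get
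\begin{equation}\label{eq: RV}
E|q_N(X) - V| \leq \frac{8L^2\sqrt{S}}{\kappa\sqrt{N}} \leq \frac{w}{16}.
\end{equation}
As \(V \leq a(X)\), this implies \(E[\varphi(X)^+] \leq 1/16\).

There are controls for which \(E[a(X) - V]\) is arbitrarily small. Indeed, take a partition \((s_i)\) of \([0,S]\) and use on \((s_i,s_{i+1}]\) a measurable maximizer of \(|\sigma(\cdot,s_i,X)|\). The resulting laws are tight, because \(c\) is bounded, and \(\sigma\) is uniformly continuous on compact sets. Hence \(E[a(X) - V] \to 0\) with the mesh. Together with \eqref{eq: RV}, this shows that \(v[c,\varphi](0,0) \geq -1/16\).

Now let \(\epsilon \in (0,1/16]\) and choose \(X\) with \(E[\varphi(X)] \geq v[c,\varphi](0,0) - \epsilon\). Then
\[
E|\varphi(X)| = 2E[\varphi(X)^+] - E[\varphi(X)] \leq 1/4.
\]
Thus the event \(B := \{|\Xi(X)| \leq w/2\}\) has probability at least \(1/2\). On \(B\), we have \(q_N(X) \geq \kappa\sqrt{S} - w/2 \geq \kappa\sqrt{S}/2\).

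{\em Step 2: The effect of the perturbation.} Let \(Y\) be the \(c^\eta\)-controlled process with the same driving system and control as \(X\). In this step, constants do not depend on \(S\). Gronwall's lemma gives \(E\|Y - X\|_S^2 \leq C\eta^2S\).

On \([0,S]\), the process \(Y - (1+\eta)X\) has drift bounded by \(L\|Y - X\|_S + L\eta\) and volatility bounded by \(2L\|Y - X\|_S\). We bound \(q_N\) of its drift part by the total variation, and \(q_N\) of its martingale part by It\^o's isometry. This shows that
\[
Z := q_N\big(Y - (1+\eta)X\big) + |a(Y) - a(X)| \quad \text{satisfies} \quad E[Z] \leq C_1\eta S,
\]
where \(C_1\) depends only on \(L\). Fix \(S := 1 \wedge T \wedge (\kappa/(8C_1))^2\). Since \(q_N\) is a seminorm,
\[
\Xi(Y) \geq \Xi(X) + \eta\,q_N(X) - Z.
\]
On \(B\), the shift \(\eta\,q_N(X)/w\) is at least \(y := \eta\kappa\sqrt{S}/(2w) = \frac{\eta}{2}\sqrt{N/N_0}\), and \(y \leq 1/2\). The truncation that defines \(\varphi\) is nondecreasing and \(1\)-Lipschitz. Therefore \(\varphi(Y) \geq \varphi(X) + y\1_B - Z/w\), and
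\[
E[\varphi(Y)] - E[\varphi(X)] \geq \frac{y}{2} - \frac{C_1\eta S}{w} \geq \frac{y}{4}.
\]
Letting \(\epsilon \to 0\), we obtain
\begin{equation}\label{eq: gain}
v[c^\eta,\varphi](0,0) - v[c,\varphi](0,0) \geq \frac{\eta}{8}\sqrt{N/N_0}.
\end{equation}

{\em Step 3: The choice of scale.} Let \(h \in [\eta^2,1]\) maximize \(\rho(h)/\sqrt{h}\), and take \(N := \lfloor N_0/h\rfloor\). Then \(N_0 \leq N \leq N_0/\eta^2\) and \(N \geq N_0/(2h)\). The function \(\varphi\) oscillates by at most \(2\). Its Lipschitz constant is at most \((2\sqrt{N} + L)/w \leq C_2/h\), for some \(C_2 = C_2(L,\kappa,T) \geq 2\). By the concavity of \(\rho\), the Lipschitz function \(\psi := \rho(h)\varphi/C_2\) satisfies
\[
|\psi(\omega) - \psi(\omega')| \leq \rho(h)\big(1 \wedge h^{-1}\|\omega - \omega'\|\big) \leq \rho(\|\omega - \omega'\|).
\]
As \eqref{eq: value} is positively homogeneous in the terminal function, \eqref{eq: gain} gives the claim with \(\gamma = 1/(8\sqrt{2}\,C_2)\).
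\end{proof}

\appendix

\section{The solution concept}

We recall the terminology of \cite[Section~2 and Appendix~A]{criens}. For a functional \(\phi\) of time and a c\`adl\`ag path, \(\p\phi(t,\omega)\) is the right derivative at zero of \(h \mapsto \phi(t+h,\omega(\cdot \wedge t))\). The symbols \(\nabla\phi\) and \(\nabla^2\phi\) denote the gradient and Hessian at zero of \(x \mapsto \phi(t,\omega + x\1_{[t,T]})\). A test function is the restriction to \([0,T] \times \Omega\) of a functional that, together with these derivatives, is continuous for the pseudometric \(|t-s| + \|\omega(\cdot \wedge t) - \omega'(\cdot \wedge s)\|\), and whose derivatives grow at most polynomially.

An upper semicontinuous function \(u\) with \(u(T,\cdot) \leq \psi\) is a viscosity subsolution to \eqref{eq: PPDE} if \(\p\phi(t,\omega) + G(t,\omega,\phi) \geq 0\) whenever \(t < T\) and \(\phi\) is a test function that dominates \(u\) on \([t,T] \times \Omega\), with equality at \((t,\omega)\). Supersolutions are defined symmetrically, and a solution has both properties. Finally, \(u\) is \(\mathsf{d}\)-Lipschitz if \(|u(t,\omega) - u(s,\omega')|\) is bounded by a constant times
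\[
\big(1 + \|\omega\|_t + \|\omega'\|_s\big)|t-s|^{1/2} + \|\omega(\cdot \wedge t) - \omega'(\cdot \wedge s)\|.
\]

\end{document}
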